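\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{assume}{Assumption}
\def\E{\mathbb{E}}
\def\calX{\mathcal{X}}
\def\calY{\mathcal{Y}}
\def\calH{\mathcal{H}}
\def\bone{\mathbf{1}}
\def\OT{\mathrm{OT}}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Sample Complexity of Kernel Embedded Optimal Transport\\ by Eliminating the Conditional Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nath and Jawanpuria state that their kernel embedding estimator for optimal transport converges in value at the dimension-free rate $1/\sqrt{\min(m,n)}$. We give a short proof of this rate, with explicit constants, that needs only Hilbert space geometry and the concentration of a sample mean. The idea is to minimize out the conditional embedding operators in closed form. The theorem cannot be proved exactly as printed, because it is false, even on the unit interval. Its original proof uses two premises that are missing from the statement. We obtain the full conclusion from weaker forms of both, and show that neither can be dropped. Without either premise, and for sufficiently large penalties, the estimate still lies between the penalized and the true transport costs up to an error of the claimed order.
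\end{abstract}

\section{Introduction}
Optimal transport (OT) asks for the cheapest coupling of two distributions. In learning problems the distributions are seen only through samples, and $N$ samples in dimension $d$ may approximate them no better than $N^{-1/d}$ in transport distance~\cite{dudley}. Nath and Jawanpuria~\cite{NJ} proposed to learn the kernel embedding of the coupling, together with two conditional embedding operators. Their main result~\cite[Theorem~2]{NJ} says that the optimal value $\hat g$ of the resulting penalized problem is, with high probability, within $O(N^{-1/2})$ of its population counterpart $g$, with dimension-free constants. Here $N$ is the smaller of the two sample sizes.

Their proof confines all optimizers to a ball, bounds the deviation of the objective uniformly on this ball using approximation theorems for random features, and ends with an excess-risk decomposition. It rests on two premises that the stated assumptions do not imply:
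\begin{itemize}[noitemsep,leftmargin=*]
\item The population problem and all the empirical problems have minimizers in one fixed ball. The argument given bounds an operator $A$ from a bound on $\hat\Sigma A^\top$ and an \emph{upper} bound on the eigenvalues of $\hat\Sigma$. That inference would need a lower bound.
\item The cost has finite norm in the sense of Rahimi and Recht~\cite{RRa}. This is stronger than membership in the reproducing kernel Hilbert space (RKHS).
\end{itemize}
Some such premises are unavoidable. Section~\ref{sec:counter} gives instances that meet every stated assumption and have $|\hat g-g|\ge 1/(2\log N)$ with probability tending to one. What we prove is therefore a corrected theorem, with the same estimator and the same conclusion.

Our approach is to eliminate the two operators before estimating anything. This shortens the analysis in three ways:
\begin{enumerate}[noitemsep,leftmargin=*]
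\item The reduced penalty is Lipschitz in the marginal embeddings. No bound on the empirical optimizers, and no uniform convergence over operators, is needed.
\item The elimination leaves part of the penalty unused, and this part pays for the error in the cost. One sample mean controls any remainder, so no approximation theorem is needed.
\item The two sides of the estimate then follow from one chain of inequalities each.
\end{enumerate}
The key result is Theorem~\ref{thm:main}. Its complete proof consists of Appendices~\ref{app:elim} and~\ref{app:main}. The other appendices concern a supplementary bound and the counterexamples.

\section{Background on OT and Kernel Embeddings}
\subsubsection*{Optimal Transport}
As in~\cite{NJ}, $p_s$ and $p_t$ are strictly positive (that is, fully supported) Radon probability measures on locally compact Hausdorff spaces $\calX$ and $\calY$. Given a cost $c$, we write $\OT$ for the infimum of $\int c\,d\pi$ over their couplings. We observe independent iid samples $x_1,\dots,x_m\sim p_s$ and $y_1,\dots,y_n\sim p_t$, and put $N=\min(m,n)$.

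\subsubsection*{Kernel mean embeddings}
Let $k_1,k_2$ be kernels on $\calX,\calY$, with feature maps $\phi_i$ and RKHSs $\calH_i$. An element of $\calH_1\otimes\calH_2$ is both a function on $\calX\times\calY$ and a Hilbert--Schmidt operator $\calH_2\to\calH_1$. Adjoints are marked by $\top$. Norms are Hilbert space norms, except for the operator norm $\|\cdot\|_{\rm op}$.

The embeddings of $p_s$ are $\mu_s=\int\phi_1\,dp_s$ and $\Sigma_s=\int\phi_1\otimes\phi_1\,dp_s$. Those of $p_t$ are $\mu_t,\Sigma_t$, and hats denote the corresponding sample means. For a probability measure $\pi$ on $\calX\times\calY$, let $\mu_1,\Sigma_1$ and $\mu_2,\Sigma_2$ be the embeddings of its marginals, and let $U=\int\phi_1(x)\otimes\phi_2(y)\,d\pi$.

We use universality in its standard dual form~\cite{SFL}: the kernel is continuous, and $\int\phi\,d\sigma=0$ implies $\sigma=0$ for every finite signed Radon measure $\sigma$.

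Our only probabilistic tool is the following. If $Z_1,\dots,Z_q$ are iid in a Hilbert space and $\|Z_i\|\le M$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\Big\|\frac1q\sum_{i=1}^q Z_i-\E Z_1\Big\|\le M\,\frac{1+\sqrt{2\log(1/\delta)}}{\sqrt q}.
\end{equation}
Indeed, the left side has second moment at most $M^2/q$ and changes by at most $2M/q$ when one $Z_i$ changes, so McDiarmid's inequality gives \eqref{eq:conc}; see~\cite{RRb}.

\section{Proposed Methodology}
We work under the assumptions of~\cite{NJ}.\footnote{On discrete domains, \cite{NJ} formally asks only for a characteristic kernel, but also takes every cost to be embeddable, which requires universality. Section~\ref{sec:counter} shows that this reading is needed.}
\begin{assume}\label{ass:one}
The kernels are universal, and $\|\phi_1(x)\|,\|\phi_2(y)\|\le1$ for all $x,y$.
\end{assume}
\begin{assume}\label{ass:two}
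The cost $c$ lies in $\calH_1\otimes\calH_2$.
\end{assume}

Let $P$ and $Q$ be the orthogonal projections onto the spans of the $\phi_1(x_i)$ and of the $\phi_2(y_j)$. The cost is estimated by $\hat c=PcQ$, its projection onto the span of the $\phi_1(x_i)\otimes\phi_2(y_j)$.

The variable is a triple $z=(\pi,A,B)$. Here $\pi$ is any Radon probability measure on $\calX\times\calY$, and $A:\calH_1\to\calH_2$ and $B:\calH_2\to\calH_1$ are any bounded operators. Fix positive weights $\lambda_i,\eta_i,\nu_i$ ($i=1,2$), and let $L$ be the sum of all six. The Tikhonov objective analyzed in~\cite[Appendix~A]{NJ} is
\begin{equation}\label{eq:h}
\begin{aligned}
h(z)=\inner{c,U}&+\lambda_1\|A\mu_s-\mu_t\|+\eta_1\|U-\Sigma_sA^\top\|+\nu_1\|\Sigma_1-\Sigma_s\|\\
&+\lambda_2\|B\mu_t-\mu_s\|+\eta_2\|U-B\Sigma_t\|+\nu_2\|\Sigma_2-\Sigma_t\|.
\end{aligned}
\end{equation}
A hat on a functional means that $c,\mu_s,\mu_t,\Sigma_s,\Sigma_t$ are replaced by their estimates. The values to be compared are $g=\inf h$ and $\hat g=\inf\hat h$.

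\subsection{Re-formulation without the Conditional Operators}
The effect of the operators depends on whether the constant function $\bone$ lies in the RKHS. Define
\[
\begin{array}{lll}
a_i=\min(\lambda_i,\eta_i/\kappa_i),&\gamma_i=\eta_i-a_i\kappa_i&\text{if }\bone\in\calH_i,\text{ where }\kappa_i=\|\bone\|_{\calH_i},\\[2pt]
a_i=0,&\gamma_i=\eta_i&\text{if }\bone\notin\calH_i,
\end{array}
\]
and let $\gamma=\min(\gamma_1,\gamma_2)$, so that $0\le2\gamma\le L$. The reduced penalty and the residual are
\begin{align*}
\Omega(\pi)&=a_1\|\mu_2-\mu_t\|+a_2\|\mu_1-\mu_s\|+\nu_1\|\Sigma_1-\Sigma_s\|+\nu_2\|\Sigma_2-\Sigma_t\|,\\
r(z)&=\|U-\Sigma_sA^\top\|+\|U-B\Sigma_t\|.
\end{align*}

\begin{thm}\label{thm:elim}
Under Assumptions~\ref{ass:one}--\ref{ass:two}, $g=\inf_\pi\{\inner{c,U}+\Omega(\pi)\}$, and every triple $z$ satisfies
\[
h(z)\ge\inner{c,U}+\Omega(\pi)+\gamma r(z),\qquad
\hat h(z)\ge\inner{\hat c,U}+\hat\Omega(\pi)+\gamma\hat r(z).
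\]
\end{thm}
Thus the population problem is OT with maximum mean discrepancy (MMD) penalties on the marginals. The proof, in Appendix~\ref{app:elim}, consists of a triangle inequality and the computation of an orthogonal complement.

\subsection{Statistical Analysis}
For bounded measurable $w$, let $c_w=\iint w(x,y)\,\phi_1(x)\otimes\phi_2(y)\,dp_s\,dp_t$. Fix any $w$ with
\begin{equation}\label{eq:K}
\|c-c_w\|\le\gamma,\qquad\text{and put}\quad K=\sup|w|.
\end{equation}
If there is no such $w$, put $K=\infty$. The proof in~\cite{NJ} needs $c=c_w$ exactly, and its constant $\|c\|_{\bar u}$ is then $\sup|w|$. Condition~\eqref{eq:K} is weaker, and it is often automatic (Section~\ref{sec:special}). For $\delta\in(0,1)$, let
\[
\tau=\frac{1+\sqrt{2\log(5/\delta)}}{\sqrt{\min(m,n)}}.
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:one}--\ref{ass:two} hold. Let $z^*=(\pi^*,A^*,B^*)$ minimize $h$, with $\|A^*\|_{\rm op},\|B^*\|_{\rm op}\le R$. Then for all $m,n$, with probability at least $1-\delta$,
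\[
|\hat g-g|\le\big((2R+1)L+K\big)\tau.
\]
More generally, if $z^*$ only satisfies $h(z^*)\le g+\epsilon$, then with the same probability
\[
-(L+K)\tau\le\hat g-g\le2\epsilon+\big((2R+1)L+K\big)\tau.
\]
\end{thm}
The proof is in Appendix~\ref{app:main}. Its main point is that $c-\hat c$ is orthogonal to the span of the samples, while $\hat r(z)$ bounds the distance of $U$ from that span. The spare term $\gamma\hat r$ in Theorem~\ref{thm:elim} therefore absorbs the error in the cost.

The bound is dimension-free in the sense of~\cite{NJ}: it involves only the weights, an operator radius and a norm of the cost. As in that work, the last two may grow along a particular family of problems. Nothing is assumed about the empirical minimizers.

\subsection{Comparison with the Transport Cost}
The existence of a population minimizer is a real restriction, since conditional expectations need not be given by bounded operators between RKHSs~\cite{KSS}. It is not needed if we tolerate the regularization bias $\OT-g$. This bias is nonnegative by Theorem~\ref{thm:elim}, because $\Omega$ vanishes on couplings.
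\begin{thm}\label{thm:ot}
Under Assumptions~\ref{ass:one}--\ref{ass:two}, with probability at least $1-2\delta$,
\[
g-(L+K)\tau\le\hat g\le\OT+(4L+K)\tau.
\]
\end{thm}
The proof is in Appendix~\ref{app:ot}.

\subsection{Some Special Cases}\label{sec:special}
\textbf{Large penalties}: If $\gamma\ge\|c\|$, take $w=0$, so that $K=0$. Theorem~\ref{thm:ot} then uses neither premise of~\cite{NJ}, and its constants depend on the weights alone.

\medskip\noindent\textbf{Arbitrary costs}: The $c_w$ form a dense subspace of $\calH_1\otimes\calH_2$. Indeed, if $W$ is orthogonal to all of them, the choice $w=W$ gives $\iint W^2\,dp_s\,dp_t=0$, so $W=0$ by continuity and full support. Hence $K<\infty$ for \emph{every} cost when $\gamma>0$, and also when both domains are finite. For any kernels, $\gamma>0$ once the $\eta_i$ are large enough relative to the $\lambda_i$. For Gaussian kernels on sets with nonempty interior, $\bone\notin\calH_i$~\cite[Corollary~4.44]{SC}, so $\gamma>0$ for all weights.

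\medskip\noindent\textbf{Both premises granted}: Suppose, as the proof in~\cite{NJ} does, that $c=c_w$ and that both infima may be taken over $\|A\|_{\rm op},\|B\|_{\rm op}\le R$. Then the first paragraph of Appendix~\ref{app:main} is the whole proof, and universality is not used. It gives $|\hat h-h|\le((R+1)L+K)\tau$ on that set, so the infima differ by no more.

\medskip\noindent\textbf{Squared penalties}: The algorithms in~\cite{NJ} square the six norms in~\eqref{eq:h}. Theorem~\ref{thm:elim} then holds with $\gamma=0$, squared norms in $\Omega$, and $a_i=(1/\lambda_i+\kappa_i^2/\eta_i)^{-1}$ when $\bone\in\calH_i$. To see this, apply Cauchy--Schwarz to~\eqref{eq:tri}, and minimize over the segment joining the two pairs at the end of Appendix~\ref{app:elim}. For $R\ge1$, all the penalized norms compared in Appendix~\ref{app:main} are at most $R+1$ and move by at most $(R+1)\tau$. For $c=c_w$, the same proof therefore gives $|\hat g-g|\le\epsilon+(2(R+1)^2L+K)\tau$.

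\section{Related Work}
The formulation, the claimed rate and the termwise use of the triangle inequality are due to~\cite{NJ}. We know of no other proof or correction of that theorem. The closest later work is~\cite{MNJ}, which obtains the rate $N^{-1/2}$ for MMD-regularized unbalanced OT, and also treats sample-supported plans under an absolute continuity hypothesis. That problem has no conditional operators. The Lipschitz property of $\Omega$ used here is the same mechanism as in its sample complexity bound, and Theorem~\ref{thm:elim} connects the two formulations.

Our tools are standard. Approximating $c_w$ by a sample mean is Maurey's argument, as used in~\cite{RRa,RRb}. We apply it to the $N$ pairs $(x_i,y_i)$, since the $mn$ pairs $(x_i,y_j)$ treated as iid in~\cite{NJ} are dependent. Inequality~\eqref{eq:cost} is a form of the power function bound for kernel interpolation~\cite{WS}, and paying for it with an unsquared penalty is the exact penalty principle~\cite{clarke}. The role of constant functions and of dense ranges in conditional embeddings is studied in~\cite{KSS}. Appendix~\ref{app:ot} treats conditional embeddings as vector-valued functions, following~\cite{GLB,PM}.

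\section{Counterexamples}\label{sec:counter}
\subsection{Dependence on the dimension}
Take uniform marginals and Kronecker kernels on $\calX=\calY=\{0,1\}^d$. Let $c$ equal $-(L+1)$ at $(0,0)$ and zero elsewhere, so that $\|c\|$ does not depend on $d$. At $z=(\delta_{(0,0)},0,0)$ all six norms in~\eqref{eq:h} are at most $1$, so $g\le-1$. With probability at least $1-N2^{-d}$, the smaller sample misses the point $0$. Then $\hat c=0$ and $\hat g\ge0$. So the error is at least $1$ with probability at least $1/2$ for all $N\le2^{d-1}$. The same holds if the penalties are squared or the operators are confined to a ball.

A merely characteristic kernel on a discrete domain is not enough either. Take the uniform measure on $M$ points, the kernel $k_1(x,x')=(M\delta_{xx'}-1)/(M-1)$, a one-point space $\calY$, and $c=0$. Then $\mu_s=0$, so $g=\lambda_1$, attained with $A=B=0$. If $m<M$, the distinct sample features are linearly independent. The empirical measure, with $A\phi_1(x_i)=1$ and $B=\hat\mu_s$, then gives $\hat g=0$.

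\subsection{Failure of the rate}
The rate can fail even if the constant is allowed to depend on the whole instance.
\begin{thm}\label{thm:counter}
Let $\calX=\calY=[0,1]$ and $k_1(x,x')=k_2(x,x')=e^{-|x-x'|}$. Let $p_s=p_t$ have distribution function $e^{1-1/x}$, and let $m=n=N$. Then Assumption~\ref{ass:one} holds, and:
\begin{enumerate}[label=(\alph*),noitemsep]
\item For any positive weights, there is $c\in\calH_1\otimes\calH_2$ such that $\hat g-g\ge1/(2\log N)$ with probability tending to one.
\item If $\eta_i\le\lambda_i\sqrt{3/2}$ for $i=1,2$, there is $c\in\calH_1\otimes\calH_2$ such that $h$ has a minimizer, and yet $g-\hat g\ge1/(2\log N)$ with probability tending to one.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:counter}. Either part contradicts~\cite[Theorem~2]{NJ} as printed. Part~(a), with weights for which $\gamma>0$, shows that $K<\infty$ alone does not give the rate. Part~(b) shows that the existence of a minimizer alone does not give it.

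\section{Conclusions}
Once the conditional operators are eliminated, the sample complexity of kernel embedded OT follows from the concentration of five sample means. The rate stated in~\cite{NJ} holds when the population minimum is attained and $K<\infty$, and it can fail if either condition is omitted. Our results concern the optimal value of~\eqref{eq:h}. They neither use nor establish the representer theorem and the map estimation result of~\cite{NJ}.

\appendix
\section{Proof of Theorem~\ref{thm:elim}}\label{app:elim}
\begin{proof}
The operators $A$ and $B$ enter $h$ separately and symmetrically, so we treat $A$. Its two terms are
\[
J(v,W)=\lambda_1\|v-\mu_t\|+\eta_1\|U-W\|,
\]
where $(v,W)$ ranges over the subspace $V=\{(A\mu_s,\Sigma_sA^\top)\}$ of $\calH_2\oplus(\calH_1\otimes\calH_2)$.

First, $J\ge a_1\|\mu_2-\mu_t\|+\gamma_1\|U-W\|$ on $V$. This is trivial if $\bone\notin\calH_1$. Otherwise $U^\top\bone=\mu_2$ and $W^\top\bone=A\Sigma_s\bone=v$, so
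\begin{equation}\label{eq:tri}
\|\mu_2-\mu_t\|\le\|v-\mu_t\|+\kappa_1\|U-W\|,
\end{equation}
and we multiply by $a_1\le\lambda_1$. The same holds with hats. This proves both inequalities of the theorem.

It remains to show that $\inf_VJ\le a_1\|\mu_2-\mu_t\|$. By continuity we may use any point of $\overline V=V^{\perp\perp}$. Let $(v',W')\perp V$. Testing against $A=\inner{f,\cdot}\,\phi_2(y)$ gives
\[
\int f(x)\big(v'(y)+W'(x,y)\big)\,dp_s(x)=0\qquad\text{for all }f\in\calH_1,\ y\in\calY.
\]
By universality, continuity and full support, the function $W'(\cdot,y)\in\calH_1$ is the constant $-v'(y)$.

If $\bone\notin\calH_1$, this forces $(v',W')=0$. So $\overline V$ contains $(\mu_t,U)$, where $J=0$.

If $\bone\in\calH_1$, it forces $W'=-\bone\otimes v'$. So $\overline V$ contains every pair with $v=W^\top\bone$, and in particular
\[
(\mu_2,\ U)\qquad\text{and}\qquad\big(\mu_t,\ U-\kappa_1^{-2}\,\bone\otimes(\mu_2-\mu_t)\big).
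\]
At these pairs $J$ equals $\lambda_1\|\mu_2-\mu_t\|$ and $(\eta_1/\kappa_1)\|\mu_2-\mu_t\|$, respectively.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
We may assume $K<\infty$. By~\eqref{eq:conc} and a union bound, with probability at least $1-\delta$ each of $\hat\mu_s,\hat\mu_t,\hat\Sigma_s,\hat\Sigma_t$ is within $\tau$ of its mean, and
\[
\tilde c=\frac1N\sum_{i=1}^Nw(x_i,y_i)\,\phi_1(x_i)\otimes\phi_2(y_i)
\]
is within $K\tau$ of $c_w$. We work on this event. Since $\tilde c$ lies in the span onto which $c$ is projected, $\|c-\hat c\|\le\|c-c_w\|+K\tau$. For operators of norm at most $R$, adding hats changes each penalized norm in~\eqref{eq:h} by at most $(R+1)\tau$, and each of the two norms in $r$ by at most $R\tau$.

Since $(I-P)\hat\Sigma_s=0$ and $\hat\Sigma_t(I-Q)=0$, every triple $z$ satisfies
\[
\|U-PUQ\|\le\|(I-P)U\|+\|U(I-Q)\|\le\hat r(z).
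\]
Also $\|U-PUQ\|\le\|U\|\le1$. As $c-\hat c$ is orthogonal to $PUQ$,
\begin{equation}\label{eq:cost}
|\inner{c-\hat c,U}|\le(\gamma+K\tau)\,\|U-PUQ\|\le\gamma\hat r(z)+K\tau.
\end{equation}

\emph{Lower bound.} For every $z$, Theorem~\ref{thm:elim}, \eqref{eq:cost} and $|\hat\Omega-\Omega|\le L\tau$ give
\[
\hat h(z)\ge\inner{\hat c,U}+\gamma\hat r(z)+\hat\Omega(\pi)\ge\inner{c,U}+\Omega(\pi)-(L+K)\tau\ge g-(L+K)\tau.
\]

\emph{Upper bound.} Theorem~\ref{thm:elim} gives $\gamma r(z^*)\le h(z^*)-g\le\epsilon$, so $\gamma\hat r(z^*)\le\epsilon+2\gamma R\tau\le\epsilon+RL\tau$. By~\eqref{eq:cost},
\[
\hat g\le\hat h(z^*)\le h(z^*)+(R+1)L\tau+\gamma\hat r(z^*)+K\tau\le g+2\epsilon+\big((2R+1)L+K\big)\tau.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:ot}}\label{app:ot}
\begin{proof}
The lower bound was proved above without using $z^*$. For the upper bound, fix a coupling $\pi$ of cost at most $\OT+L\tau$, and let $\psi(x)=\E_\pi[\phi_2(Y)\mid X=x]$, so that $\|\psi\|\le1$. By universality, the features of distinct points are linearly independent. Hence some finite-rank $A$ satisfies $A\phi_1(x_i)=\psi(x_i)$ for all $i$. Then
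\[
A\hat\mu_s=\frac1m\sum_i\psi(x_i),\qquad\hat\Sigma_sA^\top=\frac1m\sum_i\phi_1(x_i)\otimes\psi(x_i)
\]
are averages of iid vectors of norm at most $1$, with means $\mu_t$ and $U$. Choose $B$ symmetrically.

With probability at least $1-2\delta$, these four averages are within $\tau$ of their means and the event of Appendix~\ref{app:main} holds. Since $\Sigma_1=\Sigma_s$ and $\Sigma_2=\Sigma_t$, the penalties in $\hat h(\pi,A,B)$ then total at most $2L\tau$. Moreover $\gamma\hat r\le2\gamma\tau\le L\tau$. By~\eqref{eq:cost}, $\hat g\le\OT+(4L+K)\tau$.
\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
\begin{proof}
We drop subscripts where the two sides agree. The RKHS $\calH$ is the Sobolev space $W^{1,2}[0,1]$, with
\[
2\|f\|^2=f(0)^2+f(1)^2+\int_0^1(f^2+f'^2),
\]
as an integration by parts shows. It contains all Lipschitz functions, so the kernel is universal. Also $\kappa^2=3/2$ and $\bone=\frac12\big(\phi(0)+\phi(1)+\int_0^1\phi(x)\,dx\big)$.

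\emph{The sample.} Let $t=1/\log N$, $\xi=\min_ix_i$ and $\zeta=\min_jy_j$. The interval $[0,t/2]$ has mass $eN^{-2}$. The density is at least $N^{-1/2}$ on $[2t,1]$, so a given interval $[jt,(j+1)t]\subset[2t,1]$ is missed by a sample with probability at most $e^{-t\sqrt N}$. Use a union bound, and~\eqref{eq:conc} with $\delta=1/N$. With probability tending to one:
\begin{itemize}[noitemsep]
\item $\xi,\zeta\ge t/2$;
\item every point of $[0,1]$ is within $3t$ of some $x_i$ and of some $y_j$;
\item the four empirical embeddings have error $o(t)$.
\end{itemize}
We work on this event, with $N$ large. Since $\|\phi(x)-\phi(x')\|^2\le2|x-x'|$, we have $\|(I-P)\phi(x)\|^2\le6t$ for all $x$. The formula for $\bone$ then gives $\|(I-P)\bone\|^2=O(t)$. Moreover $P\phi(0)=e^{-\xi}\phi(\xi)$, because the right side agrees with $\phi(0)$ at every $x_i$. The same facts hold for $Q$, with $\zeta$ in place of $\xi$.

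\emph{A linear minorant of $\Omega$.} Write $\Omega(\pi)=\sum_{j=1}^4\omega_j\|\int\Phi_j\,d\pi\|$, where $\omega=(a_1,a_2,\nu_1,\nu_2)$ and the $\Phi_j(x,y)$ are
\[
\phi(y)-\mu,\qquad\phi(x)-\mu,\qquad\phi(x)\otimes\phi(x)-\Sigma,\qquad\phi(y)\otimes\phi(y)-\Sigma.
\]
None of them vanishes, since $\|\mu\|,\|\Sigma\|<1$. Put
\[
u(x,y)=\sum_{j=1}^4\omega_j\frac{\inner{\Phi_j(x,y),\Phi_j(0,0)}}{\|\Phi_j(0,0)\|},\qquad u_0=u(0,0).
\]
By Cauchy--Schwarz, $\Omega(\pi)\ge\int u\,d\pi$. Both sides equal $u_0$ at $\delta_{(0,0)}$, and both vanish at $p\otimes p$. The function $u$ is a Lipschitz function of $x$ plus a Lipschitz function of $y$. Hence $u\in\calH\otimes\calH$, and $|u(x,y)-u_0|\le\ell(x+y)$ for some $\ell$.

\emph{Part (a).} Let $c=-M\phi(0)\otimes\phi(0)$ with $M=5(\ell+1)$. Theorem~\ref{thm:elim} at $\delta_{(0,0)}$ gives $g\le u_0-M$. We have $\hat c(x,y)=-Me^{-s}$, where
\[
s=\xi+|x-\xi|+\zeta+|y-\zeta|,\qquad\max(x+y,t)\le s\le4.
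\]
Since $1-e^{-s}\ge s/(1+s)\ge s/5$, at every point
\[
\hat c+u\ge-M+(\ell+1)s+u_0-\ell s\ge g+t.
\]
By Theorem~\ref{thm:elim}, $\hat g\ge\inf_\pi\int(\hat c+u)\,d\pi-o(t)\ge g+t/2$.

\emph{Part (b).} Here $a_i=\eta_i/\kappa$. Let $c=M-u$, with a constant $M>0$ chosen below. By Theorem~\ref{thm:elim}, $g\ge M$. This value is attained at $\pi=p\otimes p$ and $A=B=\inner{\bone,\cdot}\,\mu$, where all six penalties vanish.

For the empirical problem take $\pi=\delta_{(0,0)}$, and let $D=\phi(0)-\mu\ne0$. Since $\hat\Sigma_s$ and $P$ have the same finite-dimensional range, some bounded $A$ satisfies $\hat\Sigma_sA^\top=P(U-\kappa^{-2}\bone\otimes D)$. Then
\begin{align*}
\|U-\hat\Sigma_sA^\top\|&=\big(\|(I-P)U\|^2+\kappa^{-4}\|P\bone\|^2\|D\|^2\big)^{1/2}\le\|D\|/\kappa+O(t),\\
A\hat\mu_s&=(\hat\Sigma_sA^\top)^\top\bone=e^{-\xi}\phi(0)-\kappa^{-2}\|P\bone\|^2D=\mu+O(t).
\end{align*}
Choose $B$ symmetrically. The empirical penalties then total at most $\Omega(\delta_{(0,0)})+O(t)=u_0+O(t)$. The empirical cost is
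\[
\hat c(0,0)=e^{-\xi-\zeta}\big(M-u(\xi,\zeta)\big)\le M(1-t/2)-u_0+O(t).
\]
None of the implied constants depends on $M$. So $\hat g\le g-Mt/2+Ct$ with $C$ independent of $M$, and we take $M=2C+1$.
\end{proof}

\end{document}
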